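\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\Large\bf Seasonal log-periodogram regression. An elementary approach to the asymptotic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the limit theory stated by Reisen, Palma, Arteche and Zamprogno (2010) for the log-periodogram estimator of two seasonal memory parameters. An average over the phase reduces the log-periodogram to logarithms of real Gaussian variables, whose covariances are explicit and nonnegative. The estimator is thereby approximated in mean square by a sum of independent variables, and Lindeberg's theorem gives its limit law. No moment method, Hermite expansion or separate treatment of the frequencies nearest the poles is needed. The variance formula and the central limit theorem are obtained as originally stated, under weaker assumptions. The bias formula is obtained with a remainder term, and an example shows that it is false without one.
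\end{abstract}

\section{Introduction}

Persistent seasonal fluctuations appear in the spectral density of a time series as poles at the seasonal frequencies. Their strength is often estimated by the log-periodogram regression of Geweke and Porter-Hudak (1983), which was studied at a seasonal pole by Arteche and Robinson (2000). Reisen, Palma, Arteche and Zamprogno (2010) combined the bands around all seasonal frequencies to estimate two memory parameters at once. Their Theorems 1 and 2, on the bias, variance and limit law of this estimator, are the subject of the present paper.

Let $X_t$ be the zero-mean stationary Gaussian process given by
\begin{equation}\label{model}
(1-B^{s_1})^{d_1}(1-B^{s_2})^{d_2}X_t=\nu_t,\qquad |d_1|<\tfrac12,\quad |d_1+d_2|<\tfrac12,
\end{equation}
where $B$ is the backshift operator, $s_1>s_2\ge1$ are integers and $\nu_t$ has spectral density $f_\nu$. This range of $d=(d_1,d_2)'$ contains the stationarity and invertibility region of Reisen et al.\ (2010). The seasonal frequencies are $\om_k=2\pi k/s_1$, $k=0,\dots,[s_1/2]$.

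\medskip
{\bf Assumption 1:} For each $k$ there are $f_{\nu,k}>0$, $\al_k>0$ and $b_k^\pm\in\mathbb R$ such that
\[
f_\nu(\om_k\pm\la)=f_{\nu,k}\{1+b_k^\pm\la^{\al_k}+o(\la^{\al_k})\}\quad\text{as }\la\downarrow0 .
\]

{\bf Assumption 2:} $s_2$ divides $s_1$.
\medskip

Write $b_k=(b_k^++b_k^-)/2$ and $\al^*=\min_k\al_k$. The original Assumption 1 is the case $b_k^+=b_k^-$ with remainder $O(\la^{\al_k+\iota})$, $\iota>0$. One-sided constants are allowed here so that every stationary and invertible ARMA process is covered: at $0<\om_k<\pi$ it has $\al_k=1$ and $b_k^-=-b_k^+$.

The difficulty in such results is that the periodogram ordinates near a pole remain dependent in the limit, while the logarithm is singular at zero. Robinson (1995) bounded the covariances of the Fourier transforms at every pair of frequencies and proved asymptotic normality by the method of moments, after trimming the lowest frequencies. Hurvich, Deo and Brodsky (1998) restored those frequencies by a separate analysis and found the bias and variance. Reisen et al.\ (2010) compute the design matrix and the deterministic bias, and refer for the rest to Hurvich et al.\ (1998) and to a central limit theorem of Sun and Phillips (2003, Lemma 4). The simplest earlier route known to the author is that of Moulines and Soulier (2003); see also Reisen, Moulines, Soulier and Franco (2007, Section 7). It retains the pairwise bounds and the splitting of the frequencies, and it rests on the moment bounds and central limit theorem of Soulier (2001) for functions of Gaussian vectors. Related general theorems were proved with Malliavin calculus by Nourdin, Peccati and Podolskij (2011) and with diagram formulas by Bardet and Surgailis (2013).

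Another line of work, going back to Bartlett (1955), compares the periodogram with that of white noise. Velasco (2000) combined this comparison with Edgeworth expansions to treat modified log-periodogram estimators for non-Gaussian series. Closest in strategy to this paper is the work of Giraitis and Koul (2013), who approximate weighted sums of the periodogram itself in mean square. Here a mean-square approximation is proved for its logarithm. The formulas used for this, collected in Lemma 1, are not new. The phase average is a case of Jensen's formula, and the covariance of the logarithms of two squared normal variables appears in series form in Harvey, Ruiz and Shephard (1994); see also Ephraim and Roberts (2005). The contribution is Lemma 2, which combines them with Bessel's inequality. With that lemma, the singular spectrum is integrated only against the Fej\'er kernel, one frequency at a time, only means and variances are computed, and the only limit theorem needed is Lindeberg's.

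Section 2 gives the required properties of the model. Section 3 states the two theorems and explains the correction to the bias formula, and Section 4 concludes. The theorems are proved in Appendix A. The counterexample, on which they do not depend, is in Appendix B.

\section{Model properties}

The spectral density of \eqref{model} is
\[
f=gf_\nu,\qquad g(\om)=\Big|2\sin\frac{s_1\om}2\Big|^{-2d_1}\Big|2\sin\frac{s_2\om}2\Big|^{-2d_2}.
\]
Let $\mathcal I=\{k: s_1\text{ divides }ks_2\}$. The memory parameter at $\om_k$ is $D_k=d_1+d_2$ if $k\in\mathcal I$ and $D_k=d_1$ otherwise: near $\la=0$, $g(\om_k+\la)$ is $|\la|^{-2D_k}$ times a smooth positive function. For a small fixed $r>0$, a smooth substitute for $f$ is defined on $0<|\la|\le2r$ by
\[
\phi(\om_k+\la)=g(\om_k+\la)f_{\nu,k}\,e^{\ep_k(\la)},\qquad \ep_k(\la)=b_k^{\pm}|\la|^{\al_k},
\]
where $\pm$ is the sign of $\la$. On this range
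\begin{equation}\label{local}
\begin{gathered}
f(\om_k+\la)\asymp\phi(\om_k+\la)\asymp|\la|^{-2D_k},\\
|\phi^{(l)}(\om_k+\la)|\le C|\la|^{-2D_k-l},\qquad l=1,2 .
\end{gathered}
\end{equation}
Throughout, $C$ denotes constants depending at most on the model, and $\asymp$ means that the ratio lies between two such positive constants.

Let $n$ be the sample size, $m=o(n)$ the bandwidth and $\la_j=2\pi j/n$. The frequencies of interest are $\om_{k,j}=\om_k+\la_j$, with $1\le|j|\le m$, except that only $j>0$ is used when $\om_k=0$ and only $j<0$ when $\om_k=\pi$. For large $n$ they are $s_1m$ distinct points of $(0,\pi)$. It is not assumed that $s_1$ divides $n$.

Let $\xi_t$ be independent $N(0,1)$ variables. For a real, even, $2\pi$-periodic $\psi\in L^2[-\pi,\pi]$ with Fourier coefficients $\hat\psi_l$, the process $\xi^\psi_t=\sum_{l\in\mathbb Z}\hat\psi_l\xi_{t-l}$ has spectral density $\psi^2/2\pi$. Its transform $T_\om(\psi)=n^{-1/2}\sum_{t=1}^n\xi_t^\psi e^{it\om}$ is linear in $\psi$, and
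\begin{equation}\label{fejer}
E|T_\om(\psi)|^2=\int_{-\pi}^{\pi}F_n(x)\psi^2(\om+x)\,dx,\qquad
F_n(x)=\frac{\sin^2(nx/2)}{2\pi n\sin^2(x/2)} .
\end{equation}
On $[-\pi,\pi]$ the Fej\'er kernel $F_n$ is even, has integral one and is at most $C/(nx^2)$. Since a Gaussian law is determined by its covariances, one may take $X_t=\sqrt{2\pi}\,\xi_t^{\sqrt f}$. The periodogram is then
\[
I(\om)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{it\om}\Big|^2=|T_\om(\sqrt f)|^2 .
\]

Define $u$ on $[0,\pi]$ by $u=\sqrt{f/\phi}$ where $0<|\om-\om_k|\le2\la_m$ for some $k$, and $u=1$ elsewhere. Extend it evenly and periodically. By Assumption 1,
\begin{equation}\label{eta}
\eta:=\sup|u^2-1|=o\big((m/n)^{\al^*}\big),
\end{equation}
so $\xi^u_t$ is nearly white noise. For $\om=\om_{k,j}$ put
\[
W_{k,j}=T_\om(\sqrt f)/\sqrt{\phi(\om)},\qquad V_{k,j}=T_\om(u).
\]
The \emph{real coordinates} of a complex vector will mean the real and imaginary parts of its entries, multiplied by $\sqrt2$. Let $\Gamma$ be the covariance matrix of the real coordinates of $(V_{k,j})$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the $L^2$ norm of a random variable.

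\begin{prop}
Let Assumptions 1 and 2 hold and $m/n\to0$. Then, for large $n$ and uniformly in $k$ and $j$,
\begin{itemize}
\item[(a)] $E|W_{k,j}-V_{k,j}|^2=O(1/|j|)$;
\item[(b)] $E|W_{k,j}|^2$ equals $1+O(\eta+1/|j|)$ and is bounded away from zero;
\item[(c)] $\|\Gamma-\Id\|\to0$ and $EW_{k,j}^2=O(\eta+|j|^{-1/2})$.
\end{itemize}
\end{prop}

\begin{proof}
Write $\om=\om_{k,j}$ and $h=|\la_j|$, so that $nh=2\pi|j|$. The expectations in (a) and (b) are integrals of the form \eqref{fejer}, which are split at $|x|=h/2$. For the outer part, use \eqref{local} and the substitution $x=\la_jy$ when $|x|\le r$, and the integrability of $f$ when $|x|>r$. Since $|2D_k|<1$,
\begin{multline}\label{outer}
\int_{h/2<|x|\le\pi}F_n(x)\Big\{1+\frac{f(\om+x)}{\phi(\om)}\Big\}dx\\
\le\frac C{nh}\int_{|y|>1/2}\frac{1+|1+y|^{-2D_k}}{y^2}\,dy+\frac{C(1+h^{2D_k})}n\le\frac C{|j|}.
\end{multline}
On the inner part, $f(\om+x)/\phi(\om)=u^2(\om+x)q(x)$ with $q(x)=\phi(\om+x)/\phi(\om)$. There $q(0)=1$, and \eqref{local} gives $q\asymp1$, $|q'|\le C/h$ and $|q''|\le C/h^2$. Moreover,
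\begin{equation}\label{inner}
\int_{|x|\le h/2}F_n(x)\frac{x^2}{h^2}\,dx\le\frac C{|j|}.
\end{equation}

(a) On the inner part the integrand is $F_nu^2(\sqrt q-1)^2\le CF_nx^2/h^2$, so the claim follows from \eqref{outer} and \eqref{inner}.

(b) The linear term of $q$ integrates to zero against the even kernel. Hence $\int_{|x|\le h/2}F_nq=1+O(1/|j|)$ by \eqref{outer} and \eqref{inner}. The factor $u^2$ adds $O(\eta)$ and the outer part adds $O(1/|j|)$. The lower bound holds because $F_n(x)\ge2n/\pi^3$ for $|x|\le\pi/n$, and $\pi/n\le h/2$.

(c) Let $H$ be the matrix with rows $\sqrt{2/n}\,(\cos t\om_{k,j})_{t=1}^n$ and $\sqrt{2/n}\,(\sin t\om_{k,j})_{t=1}^n$. Then $\Gamma=H\Sigma H'$, where $\Sigma$ is the covariance matrix of $\xi_1^u,\dots,\xi_n^u$, and $\|\Sigma-\Id\|\le\eta$ by Parseval's identity. The entries of $HH'-\Id$ are formed from real and imaginary parts of sums $n^{-1}\sum_{t=1}^ne^{it\beta}$ with $\beta=\om_{k,j}\pm\om_{k',j'}\notin2\pi\mathbb Z$. Such a sum vanishes if $s_1$ divides $k\pm k'$. Otherwise $\beta$ is at distance at least $\pi/s_1$ from $2\pi\mathbb Z$, and the sum is $O(1/n)$. Therefore $\Gamma-\Id$ has norm $O(\eta+m/n)$ and entries $O(\eta+1/n)$. In particular, $EV_{k,j}^2=O(\eta+1/n)$. Finally, by (a) and (b),
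\[
|EW_{k,j}^2-EV_{k,j}^2|\le\|W_{k,j}-V_{k,j}\|\,\|W_{k,j}+V_{k,j}\|=O(|j|^{-1/2}).\qedhere
\]
\end{proof}

\section{Seasonal fractional parameter estimators}

\subsection{The OLS regression estimators}

The estimator regresses $\log I(\om_{k,j})$ on the vector
\[
z_{k,j}=-2\Big(\log\Big|2\sin\frac{s_1\om_{k,j}}2\Big|,\ \log\Big|2\sin\frac{s_2\om_{k,j}}2\Big|\Big)',
\]
with a separate intercept for each band $k$. If $Z_{k,j}$ is $z_{k,j}$ minus its average over band $k$, then
\begin{equation}\label{ols}
\hat d=Q_n^{-1}\,\frac1m\sum_{k,j}Z_{k,j}\log I(\om_{k,j}),\qquad Q_n=\frac1m\sum_{k,j}Z_{k,j}Z_{k,j}' .
\end{equation}

{\bf Assumption 3:} $m\to\infty$ and $m/n\to0$.

\medskip
{\bf Assumption 4:} $\sqrt m\,(m/n)^{\al^*}\to K\in[0,\infty)$.
\medskip

The original Assumption 3 also requires $(m/n)^\iota\log m\to0$, which is not needed here. Let $\delta_k=1$ if $\om_k\in\{0,\pi\}$ and $\delta_k=2$ otherwise. Let $e_k=(1,1)'$ if $k\in\mathcal I$ and $e_k=(1,0)'$ otherwise. In this notation the constants of Reisen et al.\ (2010) are
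\[
Q=4\sum_k\delta_ke_ke_k'=4\begin{pmatrix}s_1&s_2\\ s_2&s_2\end{pmatrix},\qquad
b_n=-2\sum_k\frac{\delta_kb_k\al_k}{(\al_k+1)^2}\Big(\frac{2\pi m}n\Big)^{\al_k}e_k .
\]
The matrix $Q$ is invertible because $s_1>s_2$.

\begin{theorem}
If Assumptions 1--3 hold, then
\begin{align}
E(\hat d)-d&=Q^{-1}b_n+o\big((m/n)^{\al^*}\big)+O\Big(\frac{\log^2m}m\Big),\label{bias}\\
\Var(\hat d)&=\frac{\pi^2}{6m}\,Q^{-1}(1+o(1)).\label{variance}
\end{align}
In particular, $\hat d\to d$ in mean square.
\end{theorem}

\begin{theorem}
If Assumptions 1--4 hold, then
\[
\sqrt m\,(\hat d-d)\stackrel d\longrightarrow N\Big(Q^{-1}b,\ \frac{\pi^2}6Q^{-1}\Big),
\]
where
\[
b=-2K(2\pi)^{\al^*}\frac{\al^*}{(\al^*+1)^2}\sum_{k:\,\al_k=\al^*}\delta_kb_ke_k .
\]
\end{theorem}

Both proofs are given in Appendix A.

\subsection{The remainder in the bias}

Reisen et al.\ (2010) state the bias as $Q^{-1}b_n(1+o(1))$. Formula \eqref{bias} gives this, with relative error measured in norm, when $|b_n|\asymp(m/n)^{\al^*}$ and $m^{-1}\log^2m=o(|b_n|)$. That is so, for instance, under Assumption 4 with $b\ne0$. It does not hold for every admissible bandwidth. The original regression equation places $E\log\{I(\om_{k,j})/f(\om_{k,j})\}$ in the intercept, although this quantity depends on $j$, as Hurvich and Beltr\~ao (1993) showed at frequency zero. Hurvich et al.\ (1998) account for it by a remainder $O(m^{-1}\log^3m)$.

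\begin{prop}
There are a Gaussian model \eqref{model} with autoregressive $\nu_t$ and a bandwidth sequence, satisfying all the original assumptions, for which $|b_n|\asymp(m/n)^{\al^*}$ and $|E(\hat d)-d|/|b_n|\to\infty$.
\end{prop}

The example is constructed in Appendix B.

\section{Conclusions}

The variance and the limit law of the seasonal log-periodogram estimator both follow from one mean-square approximation, equation \eqref{iid} below, and the bias follows from an exact formula for the mean of a logarithm. All frequencies are treated alike, and no differentiability of $f_\nu$ is required. The argument depends on Gaussianity and on special properties of the logarithm, so it does not replace the general limit theorems cited in the Introduction for other functionals.

\section*{APPENDIX A}

For a standard exponential variable $\mathcal E$, recall that $E\log\mathcal E=-\gamma$, where $\gamma$ is Euler's constant, and that $\Var\log\mathcal E=\pi^2/6$. A complex variable is called Gaussian when its real and imaginary parts are jointly Gaussian. For $w\in\mathbb C$ write $w^\theta=\sqrt2\re(e^{i\theta}w)$.

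\begin{lemma}
(a) Let $W\not\equiv0$ be a centered complex Gaussian variable, with $\sigma^2=E|W|^2$ and $\tau=EW^2$. Then, almost surely,
\begin{equation}\label{phase}
\log|W|^2=\frac1\pi\int_0^\pi\log\{2(W^\theta)^2\}\,d\theta,
\end{equation}
the integrand is square integrable with respect to $d\theta\times dP$, and
\begin{equation}\label{mean}
E\log|W|^2+\gamma=\log\frac{\sigma^2+\sqrt{\sigma^4-|\tau|^2}}2 .
\end{equation}

(b) Let $x,y\not\equiv0$ be real, centered and jointly Gaussian, with correlation $\rho$. Then
\begin{equation}\label{cov}
0\le\Cov(\log x^2,\log y^2)=2\arcsin^2\rho\le\pi^2\rho^2/2 .
\end{equation}
If $\|y\|=1$, then also
\begin{equation}\label{diag}
\Var\log(x^2/y^2)\le2\pi^2\|x-y\| .
\end{equation}
\end{lemma}

\begin{proof}
Both parts come from the classical Fourier series, convergent in $L^2$,
\begin{equation}\label{fourier}
\log(4\cos^2\theta)=2\sum_{l\ge1}\frac{(-1)^{l+1}}l\cos2l\theta .
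\end{equation}

(a) The series has mean zero, which gives \eqref{phase}. The variance of $W^\theta$ is $\sigma^2+\re(e^{2i\theta}\tau)$. This nonzero trigonometric polynomial has finitely many zeros in $[0,\pi]$ and a square integrable logarithm, so the integrability claim follows. Taking expectations in \eqref{phase} gives
\[
E\log|W|^2=c_0+\frac1\pi\int_0^\pi\log(\sigma^2+|\tau|\cos2\theta)\,d\theta
\]
with an absolute constant $c_0$. The case $\sigma^2=1$, $\tau=0$, where $|W|^2$ is standard exponential, shows that $c_0=-\gamma$. The last term is a standard integral, equal to the right side of \eqref{mean}.

(b) After rescaling, $x=\sqrt{2\mathcal E}\cos\Theta$ and $y=\sqrt{2\mathcal E}\cos(\Theta-t)$, where $t=\arccos\rho\in[0,\pi]$ and $\Theta$ is a uniform angle independent of $\mathcal E$. By \eqref{fourier} and Parseval's identity, the covariance is
\[
\frac{\pi^2}6+2\sum_{l\ge1}\frac{\cos2lt}{l^2}=\frac{\pi^2}6+2\Big(\frac{\pi^2}6-\pi t+t^2\Big)=2\Big(\frac\pi2-t\Big)^2 ,
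\]
which proves \eqref{cov}. It follows that $\Var\log(x^2/y^2)=4t(\pi-t)\le2\pi^2\sin t$. When $\|y\|=1$, $\sin t$ is the $L^2$ distance from $y$ to the line spanned by $x$. This proves \eqref{diag}.
\end{proof}

\begin{lemma}
For each $n$, let $(W_j,V_j)_j$ be a finite, centered, jointly Gaussian complex family with $W_j\not\equiv0$, and let $a_j$ be real weights. Let $\Gamma$ be the covariance matrix of the real coordinates of $(V_j)$, and put
\[
\kappa=\|\Gamma-\Id\|,\qquad A=\max_j|a_j|,\qquad R=\sum_jE|W_j-V_j|^2 .
\]
If $\sum_ja_j^2=O(1)$, $\kappa\to0$ and $A(1+R)\to0$, then for large $n$ there are independent standard exponential variables $\mathcal E_j$ such that
\[
\Var\sum_ja_j\big(\log|W_j|^2-\log\mathcal E_j\big)\to0 .
\]
\end{lemma}

\begin{proof}
Assume $\kappa\le1/2$. Multiply the real coordinates of $(V_j)$ by $\Gamma^{-1/2}$. The resulting independent $N(0,1)$ variables are the real coordinates of a complex vector $(G_j)$, and the $\mathcal E_j=|G_j|^2$ are independent standard exponentials. They do not depend on the weights. By treating positive and negative weights separately, one may therefore assume $a_j\ge0$.

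By \eqref{phase}, the sum in the statement is the average over $\theta\in[0,\pi]$ of
\[
S_\theta=\sum_ja_j\log(x_j^2/y_j^2),\qquad x_j=W_j^\theta,\quad y_j=G_j^\theta .
\]
The variance of an average is at most the average of the variances. So it suffices to bound $\Var S_\theta$ uniformly, leaving out the finitely many $\theta$ for which some $x_j\equiv0$.

Fix $\theta$ and put $v_j=V_j^\theta$. The $y_j$ are independent $N(0,1)$, and the covariance matrix of $(v_j)$ is within $\kappa$ of $\Id$ in norm. Also $\|v_j-y_j\|\le\|\Gamma^{1/2}-\Id\|\le\kappa$. Multiplying $x_j$ by a positive constant does not change $\Var S_\theta$, so rescale it to have $\|x_j\|=\|v_j\|\ge1/\sqrt2$. By the triangle inequality, this at most doubles $\|x_j-v_j\|$. Hence, after rescaling,
\[
x_j=v_j+p_j,\qquad \sum_j\|p_j\|^2\le8R .
\]

Now expand $\Var S_\theta$. The diagonal terms are bounded by \eqref{diag}. For $j\ne l$, the covariance of $\log y_j^2$ and $\log y_l^2$ is zero. The covariance of $\log x_j^2$ and $\log y_l^2$ is nonnegative and enters with a minus sign, so it can be dropped. Writing $\langle x,y\rangle=E(xy)$, \eqref{cov} gives
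\begin{equation}\label{expand}
\Var S_\theta\le2\pi^2\sum_ja_j^2(\kappa+\|p_j\|)+2\pi^2\sum_{j\ne l}a_ja_l\langle x_j,x_l\rangle^2 .
\end{equation}
The first sum is $O(\kappa+A\sqrt R)$ by the Cauchy--Schwarz inequality. In the second, substitute $x_j=v_j+p_j$ and use, for each $j$,
\[
\sum_{l\ne j}\langle v_j,v_l\rangle^2\le\kappa^2,\quad\
\sum_l\langle p_j,v_l\rangle^2\le(1+\kappa)\|p_j\|^2,\quad\
\sum_l\langle p_j,p_l\rangle^2\le8R\|p_j\|^2 .
\]
The first of these holds because the length of a row of a matrix is at most the operator norm. The second is Bessel's inequality for a family whose Gram matrix has norm at most $1+\kappa$, and the third is the Cauchy--Schwarz inequality. Bound $a_ja_l$ by $(a_j^2+a_l^2)/2$ in the terms of the first kind and by $A^2$ in the others. Then, uniformly in $\theta$,
\[
\Var S_\theta=O\big(\kappa+A\sqrt R+A^2R+A^2R^2\big)\to0 .\qedhere
\]
\end{proof}

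\noindent{\bf Proof of Theorem 1:} Near $\la=0$, the function $\log|2\sin\{s_i(\om_k+\la)/2\}|$ is $\log|\la|$ plus a smooth function if $s_i\om_k\in2\pi\mathbb Z$, and it is smooth otherwise. Since $m^{-1}\log m!=\log m-1+o(1)$, centering gives, uniformly in $k$ and $j$,
\begin{equation}\label{design}
Z_{k,j}=-2\{1+\log(|j|/m)\}\,e_k+o(1).
\end{equation}
Thus $\max|Z_{k,j}|=O(\log m)$ and $\sum|Z_{k,j}|=O(m)$. Riemann sums for the integrals $\int_0^1(1+\log x)^2dx=1$ and $\int_0^1(1+\log x)x^\al dx=\al/(\al+1)^2$ yield
\begin{equation}\label{riemann}
Q_n\to Q,\qquad \frac1m\sum_{k,j}Z_{k,j}\ep_k(\la_j)=b_n+o\big((m/n)^{\al^*}\big).
\end{equation}

By the definitions of $\phi$ and $W_{k,j}$,
\[
\log I(\om_{k,j})=\log f_{\nu,k}+z_{k,j}'d+\ep_k(\la_j)+\log|W_{k,j}|^2 .
\]
The $Z_{k,j}$ sum to zero in each band, so \eqref{ols} becomes
\begin{equation}\label{error}
\hat d-d=Q_n^{-1}\,\frac1m\sum_{k,j}Z_{k,j}\big\{\ep_k(\la_j)+\log|W_{k,j}|^2+\gamma\big\}.
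\end{equation}
When $\sigma^2$ is bounded away from zero, the right side of \eqref{mean} is $O(|\sigma^2-1|+|\tau|^2)$. Proposition 1(b) and (c) therefore give
\[
E\log|W_{k,j}|^2+\gamma=O(\eta+1/|j|).
\]
These terms contribute $O(\eta+m^{-1}\log^2m)$ to the mean of \eqref{error}. With \eqref{eta} and \eqref{riemann}, this proves \eqref{bias}.

Next fix $c\in\mathbb R^2$ and take $a_{k,j}=m^{-1/2}c'Q_n^{-1}Z_{k,j}$. Then
\[
\sum_{k,j}a_{k,j}^2=c'Q_n^{-1}c\to c'Q^{-1}c,\qquad A=O(m^{-1/2}\log m).
\]
Proposition 1(a) and (c) give $R=O(\log m)$ and $\kappa\to0$. By Lemma 2,
\begin{equation}\label{iid}
\Big\|\sqrt m\,c'(\hat d-E\hat d)-\sum_{k,j}a_{k,j}(\log\mathcal E_{k,j}+\gamma)\Big\|\to0 .
\end{equation}
The variance of the sum tends to $(\pi^2/6)\,c'Q^{-1}c$. As $c$ is arbitrary, \eqref{variance} follows.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 2:} The variables $\log\mathcal E_{k,j}+\gamma$ are independent, with a fixed law of mean zero and variance $\pi^2/6$, and $\max|a_{k,j}|\to0$. By Lindeberg's theorem, the sum in \eqref{iid} converges in law to $N(0,(\pi^2/6)\,c'Q^{-1}c)$. The Cram\'er--Wold device gives $\sqrt m(\hat d-E\hat d)\stackrel d\to N(0,(\pi^2/6)Q^{-1})$. By \eqref{bias} and Assumption 4, $\sqrt m(E\hat d-d)\to Q^{-1}b$.\hfill$\Box$

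\section*{APPENDIX B}

{\bf Proof of Proposition 2:} Take $s_1=4$, $s_2=2$ and $d_1=-d_2=D\in(0,1/2)$, and let $\nu_t-\frac12\nu_{t-4}$ be Gaussian white noise. Then $g(\om)=|2\cos\om|^{-2D}$ and
\[
f_\nu(\om_k+\la)=f_{\nu,k}\{1-32\la^2+O(\la^4)\},\qquad k=0,1,2 .
\]
Thus the original Assumption 1 holds with $\al_k=2$, and $|b_n|\asymp(m/n)^2$.

First fix $m\ge2$ and let $n\to\infty$, writing $\om=\om_{k,j}$. At $0$ and $\pi$ the density $f$ is continuous and positive. For $k=0,2$, \eqref{fejer} therefore gives $\|W_{k,j}-T_\om(1)\|\to0$, so $E|W_{k,j}|^2\to1$ and $EW_{k,j}^2\to0$. For $k=1$, the substitution $\la_j+x=2\pi y/n$ in \eqref{fejer} and dominated convergence give
\[
E|W_{1,j}|^2\to L_{|j|}(D),\qquad L_j(D)=\int_{\mathbb R}\frac{\sin^2\pi y}{\pi^2(y-j)^2}\Big|\frac yj\Big|^{-2D}dy .
\]
With $\Delta(x)=\sum_{t=1}^ne^{itx}$,
\[
EW_{1,j}^2=\frac1{2\pi n\phi(\om)}\int_{-\pi}^\pi\Delta(\om+x)\Delta(\om-x)f(x)\,dx .
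\]
Since $2\om\to\pi$, at each $x$ one factor $\Delta$ is $O(1)$ and the other is at most $n$ in modulus. As $\phi(\om)\to\infty$, it follows that $EW_{1,j}^2\to0$. The limit of $Q_n$ is a positive multiple of $Q$. By \eqref{mean} and \eqref{error}, $E(\hat d)-d$ has a nonzero limit whenever
\[
M_m:=\sum_{j=1}^m\Big(\log j-\frac{\log m!}m\Big)\mu_j\ne0,\qquad \mu_j=\log L_j(D).
\]

Each $L_j$ is strictly convex in $D$, so it equals one at no more than two points. Choose $D$ outside this countable set. Then $\mu_j\ne0$ for all $j$, while $\mu_j\to0$ by Proposition 1(b). With $\bar\mu_m=m^{-1}\sum_{j\le m}\mu_j$,
\[
M_{m+1}-M_m=\frac m{m+1}\Big(\log(m+1)-\frac{\log m!}m\Big)(\mu_{m+1}-\bar\mu_m).
\]
If $M_m$ vanished for all large $m$, then $\mu_{m+1}=\bar\mu_m$ for all large $m$. The sequence $\mu_j$ would be eventually constant, which is impossible. Hence $M_m\ne0$ along some sequence $m_1<m_2<\cdots$.

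For the fixed bandwidth $m_l$, $b_n\to0$ while the bias has a nonzero limit. Choose increasing integers $n_l\ge m_l^2$ such that, with this bandwidth, $|E(\hat d)-d|\ge l\,|b_n|$ for all $n\ge n_l$. Set $m(n)=m_l$ for $n_l\le n<n_{l+1}$. Then $|E(\hat d)-d|/|b_n|\to\infty$. Since $m\to\infty$ and $m\le\sqrt n$, the original Assumption 3 holds for every $\iota>0$, and Assumption 4 holds with $K=0$.\hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arteche, J. and Robinson, P. M. (2000). Semiparametric inference in seasonal and cyclical long memory processes. \emph{J. Time Ser. Anal.} 21, 1--25.
\item Bardet, J.-M. and Surgailis, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. \emph{J. Multivariate Anal.} 114, 457--473.
\item Bartlett, M. S. (1955). \emph{An Introduction to Stochastic Processes}. Cambridge University Press.
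\item Ephraim, Y. and Roberts, W. J. J. (2005). On second-order statistics of log-periodogram with correlated components. \emph{IEEE Signal Process. Lett.} 12, 625--628.
\item Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4, 221--238.
\item Giraitis, L. and Koul, H. L. (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli} 19, 2389--2413.
\item Harvey, A., Ruiz, E. and Shephard, N. (1994). Multivariate stochastic variance models. \emph{Rev. Econ. Stud.} 61, 247--264.
\item Hurvich, C. M. and Beltr\~ao, K. I. (1993). Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. \emph{J. Time Ser. Anal.} 14, 455--472.
\item Hurvich, C. M., Deo, R. and Brodsky, J. (1998). The mean squared error of Geweke and Porter-Hudak's estimator of the memory parameter of a long-memory time series. \emph{J. Time Ser. Anal.} 19, 19--46.
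\item Moulines, E. and Soulier, P. (2003). Semiparametric spectral estimation for fractional processes. In \emph{Theory and Applications of Long-Range Dependence}, 251--301. Birkh\"auser.
\item Nourdin, I., Peccati, G. and Podolskij, M. (2011). Quantitative Breuer--Major theorems. \emph{Stochastic Process. Appl.} 121, 793--812.
\item Reisen, V. A., Moulines, E., Soulier, P. and Franco, G. (2007). Log-average periodogram estimator of the memory parameter. arXiv:0712.0814.
\item Reisen, V. A., Palma, W., Arteche, J. and Zamprogno, B. (2010). Seasonal fractional long-memory processes. A semiparametric estimation approach. arXiv:1011.5631.
\item Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23, 1048--1072.
\item Soulier, P. (2001). Moment bounds and central limit theorem for functions of Gaussian vectors. \emph{Statist. Probab. Lett.} 54, 193--203.
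\item Sun, Y. and Phillips, P. C. B. (2003). Nonlinear log-periodogram regression for perturbed fractional processes. \emph{J. Econometrics} 115, 355--389.
\item Velasco, C. (2000). Non-Gaussian log-periodogram regression. \emph{Econometric Theory} 16, 44--79.
\end{list}

\end{document}
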